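# Stochastic Frontier Models with Endogeneity and an Unknown Copula: Identification up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be learned in the endogenous stochastic frontier model of Centorrino and Pérez-Urdiales (2023) without its folded normal assumption. We consider a linear frontier with no environmental variables. We retain normal control functions, normal and conditionally independent noise, and exactly half-normal inefficiency, and we leave the copula of inefficiency and the control functions unrestricted. We characterize all pairs of parameter values that can generate the same data. Their mean inefficiencies can differ by any factor up to two, and by no more. The proof determines exactly when two half-normal variables can have a normal difference. A lower bound on the conditional density of inefficiency near zero restores identification. On compact parameter sets, the minimax rate for mean inefficiency is then $(\log n)^{-3/2}$, and the lower bound holds arbitrarily close to the model with exogenous inefficiency.

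## 1. Introduction

When inputs respond to both noise and inefficiency, a stochastic frontier likelihood needs a model for the dependence between inefficiency and the first-stage errors. Amsler et al. (2017) use a parametric copula. Centorrino and Pérez-Urdiales (2023), henceforth CP, obtain a closed-form likelihood from three assumptions: control functions capture the endogeneity, the two error components are independent given the control functions, and inefficiency is conditionally folded normal. Under a nonsingularity condition, they estimate the scale of inefficiency, $\sigma_U$, at the rate $n^{-1/2}$.

CP introduce the folded normal as a way of joining a half-normal and a normal marginal. One may therefore hope that the marginals identify $\sigma_U$, as they do in Aigner et al. (1977), and that the way they are joined is a convenience. In this paper, we determine how far this is true. We take a linear frontier without environmental variables, keep the independence assumptions and marginal distributions of CP, and free the copula.

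Our main result gives necessary and sufficient conditions for two parameter values to be able to generate the same data. The slopes of the frontier are identified. Mean inefficiency is identified up to a factor of two, and this factor is attained. The result rests on a coupling problem. Half-normal variables with scales $\sigma$ and $\tilde\sigma$ can have a normal difference with standard deviation $s$ if and only if
$$|\tilde\sigma-\sigma|\le s\le\min\{\sigma,\tilde\sigma\}.$$

Our second result concerns copulas that place a minimum density of firms near the frontier, as the folded normal does. The model is then point identified. However, on compact parameter sets, the best uniform rate for $\sigma_U$ is $(\log n)^{-3/2}$. The lower bound needs only an arbitrarily small total variation neighborhood of the independence copula.

Logarithmic rates are known for frontier and endpoint problems in which the *distribution* of the one-sided term is unknown (Goldenshluger and Tsybakov, 2004; Kneip et al., 2015). Lower bounds for such problems perturb that distribution, which is not allowed here. Ben-Moshe and Genesove (2025) identify a frontier with endogenous inputs when zero belongs to the conditional support of inefficiency. They also bound mean inefficiency from below by its central moments. Acerenza and Rosas (2026) bound efficiency scores when the latent densities are perturbed around a fitted frontier. Centorrino and Parmeter (2026) review recent work on endogeneity. We know of no earlier sharp identification bound or minimax lower bound that holds both parametric marginals exact.

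The coupling problem belongs to the theory of joint mixability. Wang and Wang (2016) solve it for densities that are all monotone in the same direction, and for some symmetric families. Our problem involves a decreasing density, an increasing density and a symmetric one, all with unbounded support. We reduce it to their theorem through a new decomposition of the normal density. The special case $\sigma=\tilde\sigma=s$ is classical: by Lévy's identity, the running maximum of a Brownian motion and its distance from that maximum are both half-normal.

Section 2 presents the model and the results on identification, estimation and technical efficiency. Section 3 concludes. Proofs are in Appendix A.

## 2. Statistical Model

Log output $Y$, inputs $X\in\mathbb R^p$, with $p\geq1$, and instruments $W$ satisfy
$$Y=\beta_0+X'\beta+V-U,\qquad X=\gamma'W+\eta. \tag{1}$$
Here $V$ is noise, $U\ge0$ is inefficiency, and $\eta$ is the vector of control functions. We write $HN(\sigma)$ for the law of $|N(0,\sigma^2)|$. Its mean is $\mu\sigma$, where $\mu=\sqrt{2/\pi}$.

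**Assumption 2.1.** $W$ is independent of $(V,U,\eta)$, contains a constant, and has finite second moments. The matrices $E[WW']$ and $\operatorname{Var}(\gamma'W)$ are nonsingular.

**Assumption 2.2.** $U$ and $V$ are independent given $\eta$.

**Assumption 2.3.**

(i) $\eta\sim N(0,\Sigma)$, with $\Sigma$ positive definite.

(ii) $V\mid\eta\sim N(b'\eta,\tau^2)$, with $\tau>0$.

(iii) $U\sim HN(\sigma_U)$, with $\sigma_U>0$.

The pair $(b,\tau)$ reparametrizes CP's $(\rho_V,\sigma_V)$. We depart from their distributional assumptions only in part (iii), where they require $U\mid\eta$ to be folded normal. Their condition implies ours.

Let $\theta=(\beta_0,\beta,\gamma,\Sigma,b,\tau,\sigma_U)$. A *structure* consists of $\theta$, a law for $W$, and a joint law for $(U,\eta)$ with the stated marginals. In every structure,
$$e:=Y-X'\beta=\beta_0+b'\eta+\tau\xi-U, \tag{2}$$
where $\xi$ is standard normal and independent of $(U,\eta,W)$. Two structures are *observationally equivalent* if they give the same law to $(Y,X,W)$. For two parameter values, define
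$$\ell(\eta)=\tilde\beta_0-\beta_0+(\tilde b-b)'\eta,\qquad s^2=(\tilde b-b)'\Sigma(\tilde b-b),\quad s\geq 0.$$

### 2.1. Identification

We begin with the coupling problem. A normal law with variance zero is a point mass.

**Proposition 2.1.** *Let $\sigma,\tilde\sigma>0$ and $s\ge0$. There exist $U\sim HN(\sigma)$ and $\tilde U\sim HN(\tilde\sigma)$ such that $\tilde U-U$ is normal with variance $s^2$ if and only if $|\tilde\sigma-\sigma|\le s\le\min\{\sigma,\tilde\sigma\}$.*

Necessity follows by comparing tails. The substance of the proposition is that there is no other obstruction, even when the inequalities bind.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold. There exist observationally equivalent structures with parameters $\theta$ and $\tilde\theta$ if and only if*

(i) $(\tilde\beta,\tilde\gamma,\tilde\Sigma,\tilde\tau)=(\beta,\gamma,\Sigma,\tau)$;

(ii) $\tilde\beta_0-\beta_0=\mu(\tilde\sigma_U-\sigma_U)$;

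(iii) $|\tilde\sigma_U-\sigma_U|\le s\le\min\{\sigma_U,\tilde\sigma_U\}$.

*For any such pair of structures, $(\tilde U,\tilde\eta)$ has the law of $(U+\ell(\eta),\eta)$. The set of possible ratios $E[\tilde U]/E[U]$ is exactly $[1/2,2]$.*

The ambiguity arises because a linear function of $\eta$ can be attributed either to noise or to inefficiency. It requires both channels of endogeneity. If $b$ is known, then $s=0$ and $\sigma_U$ is identified. If $U$ is known to be independent of $\eta$, the third cumulant of $e$ identifies $\sigma_U$.

Theorem 2.1 describes the worst case over copulas, and not every distribution of the data is ambiguous. Suppose zero belongs to the support of $U\mid\eta$ almost surely, as in Ben-Moshe and Genesove (2025) or in CP. Then $\tilde U\ge0$ forces $\ell(\eta)\ge0$ almost surely, so $s=0$ and $\tilde\theta=\theta$. We now show that this kind of identification has little statistical strength.

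### 2.2. Estimation

We observe an iid sample of size $n$ from $(Y,X,W)$.

**Proposition 2.2.** *For every $n$ and every positive estimator $\hat\sigma$,*
$$\sup P\Big(|\log(\hat\sigma/\sigma_U)|\ge\tfrac12\log2\Big)\ge\tfrac12,$$
*where the supremum is over structures that satisfy Assumptions 2.1–2.3 and in which $U\mid\eta$ has support $[0,\infty)$ almost surely.*

Uniform consistency therefore needs more than full support. We use the following quantitative condition.

**Assumption 2.4.**

(i) For a fixed $\kappa\in(0,1)$ and almost every $\eta$ with $\eta'\Sigma^{-1}\eta\le1$,
$$P(U\in A\mid\eta)\ge\kappa P(U\in A)\quad\text{for all Borel }A\subset[0,\sigma_U].$$

(ii) $\theta$ lies in a fixed compact subset $\Theta$ of the parameter space, with nonempty interior. The law of $W$ lies in a fixed nonempty class. Over this class and $\Theta$, $E|W|^4$ is bounded and the eigenvalues of the two matrices in Assumption 2.1 are bounded away from zero.

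Every nondegenerate folded normal model satisfies part (i) for some $\kappa$. Let $\mathcal M$ be the set of structures satisfying Assumptions 2.1–2.4. Fix $\theta^\circ$ in the interior of $\Theta$. For $\alpha>0$, let $\mathcal M_\alpha\subset\mathcal M$ contain the structures in which $|\theta-\theta^\circ|\le\alpha$ and the law of $(U,\eta)$ is within total variation distance $\alpha$ of the product of its marginals.

**Theorem 2.2.**

(i) *For every $\alpha>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\sigma}\ \sup_{\mathcal M_\alpha}P\Big(|\hat\sigma-\sigma_U|\ge c(\log n)^{-3/2}\Big)\ge\tfrac12.$$

(ii) *There are an estimator $\hat\sigma$ and a constant $C$ such that, for all $n\ge2$,*
$$\sup_{\mathcal M}E|\hat\sigma-\sigma_U|\le C(\log n)^{-3/2}.$$

The independence copula is CP's case $\rho_U=0$. There they estimate the dependence parameter at the rate $n^{-1/4}$, and $\sigma_U$ at the rate $n^{-1/2}$. By part (i), no polynomial rate for $\sigma_U$ holds uniformly in any neighborhood of this copula. The estimator in part (ii) serves to show that the exponent is exact, and we do not propose it for practical use.

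### 2.3. Technical Efficiency

Let $TE=E[e^{-U}\mid Y,X,W]$ be the score of Battese and Coelli (1988). By Theorem 2.1, two observationally equivalent structures assign to the same firm scores related by
$$\widetilde{TE}=e^{-\ell(\eta)}\,TE.$$
The discrepancy is thus firm specific. When $\tilde\sigma_U=2\sigma_U$, the log ratio $\log(TE/\widetilde{TE})$ is $N(\mu\sigma_U,\sigma_U^2)$ across firms.

For example, let $p=1$ and $\Sigma=1$. With suitable copulas, the values $(\beta_0,b,\sigma_U)=(0,0,1/2)$ and $(\mu/2,1/2,1)$ generate identical data. Mean technical efficiency, $2e^{\sigma_U^2/2}\Phi(-\sigma_U)$, is $0.70$ in the first structure and $0.52$ in the second.

## 3. Conclusions

In the linear model (1), the folded normal assumption supplies identifying information that the normal and half-normal marginals do not. Without it, mean inefficiency is determined only up to a factor of two in the worst case. Under Assumption 2.4 it is identified, with minimax rate $(\log n)^{-3/2}$.

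CP also allow $U$ to be scaled by a function $g(Z,\delta)$ of environmental variables. Our examples and lower bounds remain valid whenever that specification allows $g\equiv1$, as in their simulation design. We do not claim the upper bounds for that larger model. A scaling function that varies given $(X,\eta)$ carries additional information, and it would be useful to know how much variation is needed to recover polynomial rates.

## Appendix A. Main Proofs

Let $\phi$ be the standard normal density. Let $H\sim HN(1)$, with density $h$. Let $\chi(r)=\mu r^2e^{-r^2/2}$, $r>0$, be the chi density with three degrees of freedom, whose mean is $2\mu$. Since $h(u)=\int_u^\infty r^{-1}\chi(r)\,dr$ for $u\ge0$, the law $HN(1)$ is the $\chi$-mixture of the uniform laws on $[0,r]$. This is Khinchine's representation. Other auxiliary symbols are local to each subsection.

### A.1. A decomposition of the normal density

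**Lemma A.1.** *Let $t\in[0,1]$. There are probability densities $f_r$, $r>0$, weakly continuous in $r$, such that*

(a) $\int_0^\infty f_r\,\chi(r)\,dr$ *is the $N(t\mu,1)$ density;*

(b) $f_r$ *has mean $tr/2$;*

(c) *the support of $f_r$ is a bounded interval $[l_r,z_r]$ with $l_r\ge-r$ and $z_r\ge r$, and $f_r$ is nondecreasing on it.*

*Proof.* For $t=0$, take $f_r$ uniform on $[-r,r]$. Let $t>0$. We exhaust $\phi$ by nested subdensities with prescribed masses and means, and translate by $t\mu$ at the end. Nested families of this kind also underlie the curtain coupling of Beiglböck and Juillet (2016). Ours is obtained by cutting $\phi$ with exponential curves, which will make the layers monotone.

Let $L(x)=\coth x-1/x$. The law on $[-1,1]$ with density proportional to $e^{xu}$ has mean $L$, variance $L'$ and third central moment $L''$. For $x>0$,
$$0<L'\le\frac Lx\le\frac13,\qquad \frac Lx\ge\frac1{3+x^2/5},\qquad L'=1-L^2-\frac{2L}x,\qquad |L''|\le2L'\le\frac23. \tag{A.1}$$
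The first two statements follow from $L(x)/x=\sum_{j\ge1}2/(x^2+j^2\pi^2)$. This sum is decreasing in $x$, and Jensen's inequality with weights $6/(j\pi)^2$ gives its lower bound.

**Step 1: matching the mass.** For $k\ge0$ and $w>0$, put
$$G(y)=(2\pi)^{-1/2}e^{ky+(k^2-w^2)/2},\qquad q_{k,w}=(\phi-G)_+,\qquad A(k,w)=\int q_{k,w}.$$
The function $q_{k,w}$ is positive exactly on $I=\{y:|y+k|<w\}$. Write $y=-k+wu$ and $x=kw$, so that $G$ is proportional to $e^{xu}$. Below, $L$ and its derivatives are evaluated at $x$.

On $I$ we have $\partial_wq=wG$ and $\partial_kq=-wuG$. Hence $A_w>0$ and $A_k=-LA_w$. Since $G=\phi$ at the endpoints of $I$ and $G'=kG$, we have $\int_Iy\phi=-k\int_IG$. Thus
$$\int y\,q_{k,w}(y)\,dy=-\int_I(y+k)G=-LA_w.$$

The function $A(k,\cdot)$ increases from $0$ to $1$, and $A_w(0,r)=\chi(r)$. Define the smooth function $w=w(k,r)$ by $A(k,w)=\int_0^r\chi$, and let $J=\partial_rw=\chi(r)/A_w$. Then $w(0,r)=r$ and $\partial_kw=L$. It follows that $\partial_k\log J=kL'$ and $\partial_k\log w=kL/x$. By (A.1),
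$$1\le J\le w/r\le e^{k^2/6}. \tag{A.2}$$
The function $M(k,r)=-\int y\,q_{k,w(k,r)}(y)\,dy$ satisfies
$$M=\chi L/J,\qquad \partial_kM=\chi wL'/J>0,\qquad \partial_rM=\chi\,(k-wL). \tag{A.3}$$

**Step 2: the required first moment.** Define $\psi$ by
$$\chi(r)\psi(r)=\int_0^r(2\mu-y)\chi(y)\,dy=\int_r^\infty(y-2\mu)\chi(y)\,dy.$$
For (b), we want $M=t\chi\psi/2$. Direct integration gives
$$\psi(r)=2r^{-2}E[R(rH)],\qquad R(z)=1-z+z^2/2-e^{-z}.$$
For $z\ge0$,
$$\frac{z^3}{6+2z}\le R(z)\le\min\Big\{\frac{z^2}2,\ \frac{2z^3}{12+3z}\Big\}.$$
The bound $z^2/2$ is immediate. The other two are equivalent to
$$e^z(6-4z+z^2)\ge6+2z,\qquad e^z(12-9z+3z^2-z^3/2)\le12+3z.$$
In each, the constant and linear terms agree. For $j\geq2$, the coefficients of $z^j/j!$ on the left are $(j-2)(j-3)\ge0$ and $-(j-2)(j-3)(j-4)/2\le0$, respectively.

Set $v=r/(4+r)\in(0,1)$, and recall that $EH^2=1$, $EH^3=2\mu$ and $EH^4=3$. By the Cauchy–Schwarz inequality,
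$$\psi\ge rE\frac{H^3}{3+rH}\ge\frac{4\mu^2r}{6\mu+3r}\ge\frac{2v}3. \tag{A.4}$$
For the upper bounds, we use $R(z)\le z^2/2$, and then Jensen's inequality under the probability measure $H^2dP$:
$$\psi\le1,\qquad \psi\le\frac43E\Big[H^2\frac{rH}{4+rH}\Big]\le\frac43\cdot\frac{2\mu r}{4+2\mu r}=\frac{8\mu v}{3+3(2\mu-1)v}.$$
These imply
$$\psi<\frac{8\mu v}{3+2.6v^2}. \tag{A.5}$$
Indeed, for $v\le2/3$ we have $2.6v<1.74<3(2\mu-1)$. On $[2/3,1]$, the concave function $8\mu v-3-2.6v^2$ is positive at both endpoints, so the right side of (A.5) exceeds one.

**Step 3: matching the first moment.** Let $k^*=t\mu(1-v)$, so that $k^*r=4t\mu v$. At $k=k^*$, (A.2) gives $x\le4\mu e^{\mu^2/6}v<3.6v$. By (A.1), (A.2) and (A.5),
$$\frac LJ\ge\frac{k^*r}{3+x^2/5}\ge\frac{4t\mu v}{3+2.6v^2}>\frac{t\psi}2.$$
Since $M(0,r)=0$ and $\partial_kM>0$, there is a unique $k=k(r)$ with $M=t\chi\psi/2$. It is smooth by the implicit function theorem. Using (A.4) and $J\ge1$,
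$$0<k(r)<t\mu(1-v),\qquad L=Jt\psi/2\ge tv/3. \tag{A.6}$$

Let $Q_r=q_{k(r),w(k(r),r)}$, and define
$$\Delta(k,r)=k-wL+t(r/2-\mu),\qquad \omega=\frac{\Delta(k(r),r)}{wL'}.$$
Differentiating $M=t\chi\psi/2$ and using (A.3) gives $k'(r)=-J\omega$. The total derivative of $w$ is $J+Lk'$. Hence
$$\frac{d}{dr}Q_r(y)=wJ\,G(y)\,[1+\omega(u-L)]\,\mathbf 1\{|u|<1\}. \tag{A.7}$$
This function integrates to $JA_w=\chi(r)$. After division by $\chi(r)$, its first moment is
$$-k+w(L+\omega L')=t(r/2-\mu).$$
For each $y$, $Q_r(y)$ is locally Lipschitz in $r$. It tends to $0$ as $r\to0$ and to $\phi(y)$ as $r\to\infty$, by (A.2) and (A.6).

Define $f_r$ by dividing (A.7) by $\chi(r)$ and translating by $t\mu$. It remains to locate its support and to prove that $0\le\omega\le1/(1+L)$. These inequalities make $f_r$ nonnegative and nondecreasing on its support, and (a) and (b) then follow.

**Step 4: the support.** The endpoints are $t\mu-k\pm w$. The upper one is at least $r$. Since $k^2/6<0.11$, (A.2) and (A.6) give
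$$w-r\le rk^2/5\le(\mu/5)\,4t\mu v\le t\mu v\le t\mu-k.$$
So the lower endpoint is at least $-r$.

**Step 5: $\omega\le1/(1+L)$.** By the identity in (A.1), this inequality is equivalent to
$$\frac t2\le\frac{t\mu-k}r+\frac wr\Big(1-\frac{2L/x}{1+L}\Big).$$
By (A.6), the first term on the right is at least $t\mu(1-v)/4\ge t(1-v)/6$. The second is at least
$$1-\frac2{3+tv}\ge\frac13+\frac{tv}6,$$
by concavity in $tv\in[0,1]$. The sum is at least $1/3+t/6\ge t/2$.

**Step 6: $\omega\ge0$.** Fix $r_0$, freeze $k=k(r_0)$, and regard $\Delta$ as a function of $r$ alone. By (A.3), $\chi\Delta$ is the derivative of $M(k,r)-t\chi(r)\psi(r)/2$. The latter function vanishes at $r_0$. It also tends to zero at $0$ and at $\infty$, since its absolute value is at most $\chi$. Therefore $\Delta$ has a zero on each side of $r_0$. If $\Delta(r_0)<0$, then $\Delta$ has a local minimum. We rule this out by showing that $\Delta''<0$ at every critical point.

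We have $\Delta'=t/2-J\Lambda(x)$, where
$$\Lambda=(xL)'=\coth x-\frac{x}{\sinh^2x}\le2L,\qquad \Lambda'=\frac{2xL}{\sinh^2x}>0.$$
At a critical point, $\Lambda(x)\le1/2<0.58<\Lambda(1)$, so $x<1$. Hence
$$\Lambda'/\Lambda\ge x/\sinh^2x\ge1/\sinh^21>0.7.$$
Next, $\log J=\int_0^kaL'(aw(a,r))\,da$, and $J$ increases with $k$. Thus (A.1) gives
$$\partial_r\log J=\int_0^ka^2L''(aw(a,r))J(a,r)\,da\ge-\tfrac29k^3J.$$
Since $\partial_rx=kJ$, at a critical point we obtain
$$\partial_r\log(J\Lambda)\ge kJ\big(0.7-\tfrac29k^2\big)>0.$$
So $\Delta''<0$ there. ∎

### A.2. Proof of Proposition 2.1

*Necessity.* Let $D=\tilde U-U$. Since $-U\le D\le\tilde U$, comparison of Gaussian tails gives $s\le\sigma$ and $s\le\tilde\sigma$. For $x>0$,
$$P\big(\tilde U>ED+(\sigma+s)x\big)\le P(U>\sigma x)+P(D-ED>sx)\le3\Phi(-x).$$
Letting $x\to\infty$ gives $\tilde\sigma\le\sigma+s$. By symmetry, $\sigma\le\tilde\sigma+s$.

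*Sufficiency.* We use the following result.

> **Wang and Wang (2016, Theorem 3.2).** Consider finitely many laws with nonincreasing densities on their supports $[0,c_i]$, and with means $m_i$. There are random variables with these laws and a constant sum if and only if $\max_ic_i\le\sum_im_i\le\sum_ic_i-\max_ic_i$.

As $m_i\le c_i/2$, the first inequality implies the second.

The case $s=0$ is trivial. Otherwise, by symmetry and scaling, take $\sigma=1$ and $\tilde\sigma=1+st$, with $s\in(0,1]$ and $t\in[0,1]$. Let $T_r$ have the density $f_r$ of Lemma A.1. Consider the uniform law on $[0,\tilde\sigma r]$, the uniform law on $[0,r]$, and the law of $s(z_r-T_r)$. All three have nonincreasing densities on intervals starting at zero. Their means add up to
$$\frac{(1+st)r}2+\frac r2+sz_r-\frac{str}2=r+sz_r.$$
Their lengths are $r+str$, $r$ and $s(z_r-l_r)$. By Lemma A.1(c), none exceeds $r+sz_r$.

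Hence there are $S_1,S_2,S_3$ with these laws and with sum $r+sz_r$. Put $\tilde U=S_1$ and $U=r-S_2$. These variables are uniform on $[0,\tilde\sigma r]$ and $[0,r]$, and $\tilde U-U=sz_r-S_3$ has the law of $sT_r$.

For each $r$, the joint laws of $(U,\tilde U)$ with these three properties form a nonempty weakly compact set. The graph of this correspondence is closed, so it has a Borel selection (Kechris, 1995, Theorem 18.18). Mix the selected laws with respect to $\chi$. Then $U\sim HN(1)$, $\tilde U\sim HN(\tilde\sigma)$ and, by Lemma A.1(a), $\tilde U-U\sim N(st\mu,s^2)$. ∎

### A.3. Proofs of Theorem 2.1 and Proposition 2.2

The law of the data determines
$$\gamma=E[WW']^{-1}E[WX'],\qquad \beta=\operatorname{Var}(\gamma'W)^{-1}\operatorname{Cov}(\gamma'W,Y). \tag{A.8}$$
It therefore determines the law of $(e,\eta)$, and in particular $\Sigma$.

Take two equivalent structures, labeled so that $\nu^2=\tau^2-\tilde\tau^2\ge0$. Equate the characteristic functions of (2) given $\eta$, and cancel the factor of a $N(0,\tilde\tau^2)$ variable. This gives
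$$(\tilde U,\tilde\eta)\overset d=(U+\ell(\eta)+\nu\xi,\ \eta).$$
Since $\tilde U\ge0$, we must have $\nu=0$. This support argument is that of Schwarz and Van Bellegem (2010). It proves (i) and the statement about the joint law. Taking means gives (ii). As $\ell(\eta)$ is normal with variance $s^2$, Proposition 2.1 gives (iii).

Conversely, let (i)–(iii) hold, and take $(U,\tilde U)$ from Proposition 2.1. Then $\tilde U-U$ has the law of $\ell(\eta)$. Draw $\eta$ from the conditional law of a $N(0,\Sigma)$ vector given $\ell(\eta)=\tilde U-U$, and draw $\xi$ and $W$ independently. Set $V=b'\eta+\tau\xi$ and $\tilde V=\tilde b'\eta+\tau\xi$. Both structures satisfy Assumptions 2.1–2.3, and
$$\beta_0+V-U=\tilde\beta_0+\tilde V-\tilde U.$$
Finally, some $s$ satisfies (iii) exactly when $\tilde\sigma_U/\sigma_U\in[1/2,2]$. This proves Theorem 2.1.

For Proposition 2.2, take equivalent structures with scales $\sigma$ and $2\sigma$. In each, mix the law of $(U,\eta)$ with the product of its marginals, giving the product weight $\lambda>0$. The conditional supports become $[0,\infty)$, and the laws of the two samples are within total variation distance $n\lambda$. No estimate is within a factor strictly less than $\sqrt2$ of both scales. One of the two error probabilities is therefore at least $(1-n\lambda)/2$. Let $\lambda\to0$. ∎

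### A.4. Polynomial inequalities

From here on, $c$ and $C$ are positive constants that may change between lines. We use three classical inequalities for a polynomial $f$ of degree at most $d\geq1$. The $L^1$ Markov and Bernstein inequalities (see Ditzian and Totik, 1987, Chapter 8) state that
$$\int_0^a|f'|\le\frac{Cd^2}a\int_0^a|f|,\qquad \int_0^a\sqrt{u(a-u)}\,|f'(u)|\,du\le Cd\int_0^a|f|. \tag{A.9}$$
Bernstein's growth inequality gives
$$|f(z)|\le(3+4|z|/a)^d\sup_{[0,a]}|f|,\qquad z\in\mathbb C. \tag{A.10}$$

Let $\mathcal P_N$ be the polynomials of degree at most $N\geq1$, and let $\|q\|=E|q(H)|$. The next bounds are of a standard type in weighted approximation (see Lubinsky, 2007). We prove the form that we need.

**Lemma A.2.** *For $q\in\mathcal P_N$,*
$$\|uq\|\le C\sqrt N\|q\|,\qquad\|uq'\|\le CN\|q\|,\qquad\|q'\|\le CN^{3/2}\|q\|.$$
*Moreover, if $d(u)=x+\epsilon u$ with $x\in\mathbb R$ and $\epsilon\in[0,1]$, then*
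$$\|q(u+d)-q-dq'\|\le C(x^2+\epsilon^2)N^{3/2}e^{CN^{3/2}(|x|+\epsilon)}\|q'\|. \tag{A.11}$$

*Proof.* By (A.9), $\sup_{[0,\sqrt N]}|q|\le CN^{3/2}e^{N/2}\|q\|$. By (A.10), for $u\ge\sqrt N$, $|q(u)|$ is at most $(7u/\sqrt N)^N$ times this bound. So, for a large absolute constant $K$,
$$\int_{K\sqrt N}^\infty(1+u)|q|h\le\tfrac12\|q\|.$$
This proves the first inequality. It also shows that $[0,K\sqrt N]$ carries at least half the norm of every element of $\mathcal P_N$.

Let $a=2K\sqrt N$. A Taylor polynomial $S$ of $h$, of degree at most $CN$, satisfies $h/2\le S\le2h$ and $|S'|\le2uh$ on $[0,a]$. Write $q'S=(qS)'-qS'$ and apply (A.9) to $qS$. Since $u\le\sqrt{u(a-u)}$ on $[0,a/2]$,
$$\int_0^{a/2}|q'|h\le C(N^2/a+a)\|q\|,\qquad\int_0^{a/2}u|q'|h\le C(N+a^2)\|q\|.$$
This gives the other two inequalities.

On $\mathcal P_N$, translation by $x$ is the operator $e^{x\partial}$, and dilation by $1+\epsilon$ is $e^{\log(1+\epsilon)u\partial}$. Hence, for $v\in[0,1]$, the polynomial $p_v(u)=q'(u+vd(u))$ satisfies $\|p_v\|\le e^{CN^{3/2}(|x|+\epsilon)}\|q'\|$. By Taylor's formula, the left side of (A.11) is at most $\sup_v\|d^2p_v'\|$. Finally,
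$$\|d^2p_v'\|\le2x^2\|p_v'\|+2\epsilon^2\|u^2p_v'\|\le C(x^2+\epsilon^2)N^{3/2}\|p_v\|.\qquad∎$$

### A.5. Proof of Theorem 2.2(i)

We construct two structures whose first $N$ conditional moments agree up to a negligible modification. Moment matching by duality is a familiar device for lower bounds (Lepski et al., 1999). The new difficulty is that both marginals of $U$ must be exactly half-normal, and Proposition 2.1 is what allows this.

Rescale output so that $\sigma_U^\circ=1$. Let $\zeta$ be the first coordinate of $\Sigma^{-1/2}\eta$. The other coordinates will be independent of $(U,\zeta)$. Fix small $\lambda,\delta\in(0,1/2)$, depending on $\kappa$ and $\alpha$, and let $N$ be large. The constants $c,C$ below do not depend on $\lambda,\delta,N$. Put
$$s=\delta N^{-3/2},\qquad \ell(z)=s(\lambda\mu+z).$$
The first structure has parameter $\theta^\circ$. The second has $\tilde\sigma_U=1+\lambda s$ and $\tilde\beta_0+\tilde b'\eta=\beta_0+b'\eta+\ell(\zeta)$, with the other parameters unchanged. Let $\tilde h$ be the density of $HN(1+\lambda s)$. Below, "moments" means moments of orders $0,\dots,N$.

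**Step 1: a first approximation.** By Proposition 2.1, there is a coupling of $H_1\sim HN(1)$ and $\zeta\sim N(0,1)$ such that $H_1+s\mu+s\zeta\sim HN(1+s)$. Define a law $\pi^0$ for $(U,\zeta)$ as a mixture of two components.

- With probability $\lambda$, use this coupling and set $U=H_1+(1-\lambda)s\mu$. Then $U+\ell(\zeta)\sim HN(1+s)$.
- With probability $1-\lambda$, take $H$ independent of $\zeta$ and set $U=H+x(\zeta)$, where $x(z)=s(|z|-\mu-\lambda\mu)$. Then $U+\ell(\zeta)=H+\tilde x(\zeta)$, where $\tilde x(z)=s(|z|+z-\mu)$.

Both $x(z)$ and $\tilde x(z)$ lie in $[-2s,2s|z|]$. Negative values of $U$ will be removed in Step 3. For $q\in\mathcal P_N$, define
$$D(q)=\int qh-\int q(u)\,d\pi^0,\qquad \tilde D(q)=\int q\tilde h-\int q(u+\ell(z))\,d\pi^0.$$
Expand each term by (A.11). Since $Ex(\zeta)=-\lambda s\mu$ and $E\tilde x(\zeta)=0$, the terms of orders zero and one cancel. Hence $D$ and $\tilde D$ vanish on affine functions, and
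$$|D(q)|+|\tilde D(q)|\le Cs^2N^{3/2}\|q'\|=C\delta s\|q'\|. \tag{A.12}$$

**Step 2: correcting the marginal moments.** Let $k_0(z)=\frac12\mathbf 1\{|z|\le1\}$ and $k_1(z)=\frac32z\mathbf 1\{|z|\le1\}$. Define
$$T_jq(u)=\int q(u+\ell(z))k_j(z)\,dz,\qquad j=0,1.$$
We have $\int k_1=0$, $\int\ell k_1=s$, and $|\ell|\le2s$ on $[-1,1]$. Taylor expansion and Lemma A.2 give
$$\|(T_0q)'\|\le C\|q'\|,\qquad\|T_1q-sq'\|\le C\delta s\|q'\|.$$

By (A.12) and Lemma A.2, $|D(q)|\le C\delta\|q\|$. The Hahn–Banach theorem in $L^1(h)$ provides $g_0$ with $|g_0|\le C\delta$ and $\int qg_0h=D(q)$ on $\mathcal P_N$. Similarly, for small $\delta$,
$$|\tilde D(q)-D(T_0q)|\le C\delta s\|q'\|\le C\delta\|T_1q\|.$$
So there is $g_1$ with $|g_1|\le C\delta$ and $\int(T_1q)g_1h=\tilde D(q)-D(T_0q)$ on $\mathcal P_N$. Taking $q=1$ in the first identity and $q=u$ in the second shows that $\int g_0h=\int g_1h=0$. Set
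$$\pi^1=\pi^0+[g_0(u)k_0(z)+g_1(u)k_1(z)]\,h(u)\,du\,dz.$$
Under this signed measure, $z$ is standard normal, $u$ has the moments of $h$, and $u+\ell(z)$ has the moments of $\tilde h$. Let $\tilde\pi^1$ be its image under the map $(u,z)\mapsto(u+\ell(z),z)$.

**Step 3: restoring the support.** Let $g$ be bounded. By Lemma A.2 and the Hahn–Banach theorem, there are functions $g^{[j]}$ such that $\int q^{(j)}gh=\int qg^{[j]}h$ on $\mathcal P_N$ and $|g^{[j]}|\le(CN^{3/2})^j\sup|g|$. For $|x|\le2s$, the translate of $gh$ by $x$ therefore has the same moments as $g^xh$, where
$$g^x=g+\sum_{j=1}^N\frac{x^j}{j!}g^{[j]},\qquad|g^x-g|\le C\delta\sup|g|.$$

We make this replacement conditionally on $z$. In $\pi^1$, apply it to the second mixture component whenever $|x(z)|\le2s$. In $\tilde\pi^1$, apply it to that component whenever $|\tilde x(z)|\le2s$, and also to the two correction terms. Call the results $\pi^2$ and $\tilde\pi^2$. Conditional moments are unchanged.

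Every translate that has not been replaced is a translate to the right. Also, the replacement is always made when $|z|\le1$. Thus, for small $\delta$, $\pi^2$ and $\tilde\pi^2$ are probability measures on $[0,\infty)\times\mathbb R$. Both dominate
$$(1-\lambda-C\delta)\,h(u)\phi(z)\,du\,dz\quad\text{on }\{|z|\le1\}. \tag{A.13}$$
Both are within $C(\lambda+\delta)$ of $h\otimes\phi$ in total variation.

**Step 4: making the marginals exact.** Let $f$ and $\tilde f$ be the densities of the first marginals of $\pi^2$ and $\tilde\pi^2$. They have the moments of $h$ and $\tilde h$. Put
$$\pi^3=\pi^2+(h-f)(u)k_0(z)\,du\,dz,\qquad\tilde\pi^3=\tilde\pi^2+(\tilde h-\tilde f)(u)k_0(z)\,du\,dz.$$
These signed measures have marginals $(h,\phi)$ and $(\tilde h,\phi)$, and their conditional moments are again unchanged. From the construction,
$$\int e^{c(u^2+z^2)}\,d(|\pi^3|+|\tilde\pi^3|)\le C. \tag{A.14}$$

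For $x\ge0$ we have $h(u-x)\le h(u)e^{ux}$. The density of $HN(1+s)$ is at most $h(u)e^{su^2}$. On $[0,N^{2/3}]$, $su^2\le N^{-1/6}$. Hence, for large $N$, on this interval
$$f,\tilde f\le(1+C\delta)h,\qquad|\tilde h-h|\le\delta h.$$
So $\pi^3$ and $\tilde\pi^3$ are nonnegative on $\{u\le N^{2/3}\}$ and satisfy (A.13) there, with a larger $C$. By (A.14), their negative parts have mass at most $Ce^{-N}$.

We remove the negative parts by the rounding device of Altschuler et al. (2017). Suppose a signed measure $\Pi$ has nonnegative marginals $\Pi_1,\Pi_2$ and a negative part of mass $\epsilon$. Let $r_i\le1$ be the density of $\Pi_i$ with respect to the $i$th marginal of $\Pi^+$. The measure $r_1(u)r_2(z)\Pi^+$ has marginals at most $\Pi_1,\Pi_2$, and its mass is at most $2\epsilon$ below that of $\Pi^+$. Add the product of the two marginal deficits, divided by their common mass if this is positive. The result is a nonnegative measure with marginals $\Pi_1,\Pi_2$, within $4\epsilon$ of $\Pi$.

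Apply this device to $\pi^3$ after setting aside $\kappa h\otimes\phi$ on $[0,2]\times[-1,1]$, and then restore that part. Do the same for $\tilde\pi^3$, with $\tilde h$. By (A.13), setting these parts aside creates no new negative mass when $\lambda$ and $\delta$ are small. We obtain probability laws $\pi$ and $\tilde\pi$, within $Ce^{-N}$ of $\pi^3$ and $\tilde\pi^3$, with exact marginals and satisfying Assumption 2.4(i). For small $\lambda,\delta$ and large $N$, both structures belong to $\mathcal M_\alpha$.

**Step 5: the distance between the data distributions.** Let $\Xi_z(du)\,dz$ be the difference between $\tilde\pi^3$ and the image of $\pi^3$ under $(u,z)\mapsto(u+\ell(z),z)$. For almost every $z$, the moments of $\Xi_z$ vanish. Taylor's formula and (A.14) bound its Fourier transform:
$$\int|\widehat\Xi_z(t)|\,dz\le C\min\{1,(C|t|/\sqrt N)^{N+1}\}.$$
Let $\phi_\tau$ be the $N(0,\tau^2)$ density. Apply Fourier inversion, and split the integral at $|t|=\sqrt N/(2C)$. This gives
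$$\int\sup_y|(\Xi_z*\phi_\tau)(y)|\,dz\le Ce^{-cN}.$$
Use this bound for $|y|\le\sqrt N$ and (A.14) for $|y|>\sqrt N$. Then $\iint|\Xi_z*\phi_\tau|\,dy\,dz\le Ce^{-cN}$.

By (2), the two laws of $(Y,X,W)$ are within total variation distance $Ce^{-cN}$. Take $N=\lceil K\log n\rceil$ with $K$ large. The distance between the laws of the samples then tends to zero, while $\tilde\sigma_U-\sigma_U=\lambda\delta N^{-3/2}$. Under one of the two structures, any estimator errs by at least half this amount with probability at least $1/2-o(1)$. ∎

### A.6. Proof of Theorem 2.2(ii)

Let $\mathsf W$ denote the quadratic Wasserstein distance. We first show that, for small $\omega$, the data distributions $P,\tilde P$ of two structures in $\mathcal M$ satisfy
$$\mathsf W(P,\tilde P)\le\omega\quad\Longrightarrow\quad|\tilde\sigma_U-\sigma_U|\le C\big(\log(1/\omega)\big)^{-3/2}. \tag{A.15}$$
Constants are uniform over $\mathcal M$.

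**Step 1: comparing polynomial moments.** Couple $P$ and $\tilde P$ optimally. By (A.8) and Assumption 2.4(ii), $|\tilde\gamma-\gamma|+|\tilde\beta-\beta|\le C\omega$. So $(e,\eta)$ and $(\tilde e,\tilde\eta)$ are within $C\omega$ in $L^2$. Label the structures so that $\tau\ge\tilde\tau$, and let $\nu=(\tau^2-\tilde\tau^2)^{1/2}$.

Let $a=K\sqrt N$, for a large fixed $K$. Let $f$ be a polynomial of degree at most $2N$ with $|f|\le1$ on $[0,a]$. The polynomial $F(y)=Ef(y+i\tilde\tau\xi)$ satisfies
$$EF(x+\tilde\tau\xi)=f(x),\qquad EF(x+\tau\xi)=Ef(x+\nu\xi).$$
By (A.10) and Cauchy's estimate, $|f'(z)|\le(7+4|z|/a)^{2N}$.

Evaluate $F$ at $\tilde\beta_0+\tilde b'\eta-e$ and at $\tilde\beta_0+\tilde b'\tilde\eta-\tilde e$. Then do the same with $(\beta_0,b)$ in place of $(\tilde\beta_0,\tilde b)$. The two variables in each pair are within $C\omega$ in $L^2$, and their $L^{4N}$ norms are at most $C\sqrt N$. The mean value theorem and the Cauchy–Schwarz inequality give
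$$|Ef(U+\ell(\eta)+\nu\xi)-Ef(\tilde U)|+|Ef(U+\nu\xi)-Ef(\tilde U-\ell(\tilde\eta))|\le C^N\omega. \tag{A.16}$$
Choose $N=\lfloor c\log(1/\omega)\rfloor$, with $c$ so small that $C^N\omega\le2^{-N}$.

**Step 2: test polynomials.** For $1\le j\le N$, let $d_j=a/j^2$ and
$$f_j(a\sin^2\vartheta)=\Big(\frac{\sin j\vartheta}{j\sin\vartheta}\Big)^4.$$
This is the algebraic form of Jackson's kernel. It has degree $2j-2$ and is the square of a real polynomial, so $f_j\ge0$ on $\mathbb R$. On $[0,a]$, $f_j(x)\le\min\{1,(d_j/x)^2\}$. For $x\le0$, the substitution $x=-a\sinh^2\vartheta$ gives $1\le f_j(x)\le e^{4\sqrt{|x|/d_j}}$. For $x\geq a$, (A.10) gives $f_j(x)\le(7x/a)^{2N}$.

The density of $U$ is bounded. So, for $0\le v\le\min\{d_j,\tau\}$,
$$Ef_j(U+v\xi)\le Cd_j\Big(2+E\big[|\xi|e^{4\sqrt{|\xi|}}\big]\Big)+(C/K)^{2N}\le Cd_j,$$
provided $K$ is large. The same holds for $\tilde U$.

Use $f_N$ in the first term of (A.16). In the second, use an $f_j$ with $d^*\le d_j\le4d^*$, where $d^*=\max\{\nu,d_N\}$. Such a $j$ exists for large $N$. Since $f_j\ge\mathbf 1_{(-\infty,0]}$, we obtain
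$$P(U+\ell(\eta)+\nu\xi\le0)\le Cd_N,\qquad P(\tilde U\le\ell(\tilde\eta))\le Cd^*.$$

**Step 3: bounding $\ell$.** Let $B$ be a fixed ball around the origin contained in $\{\eta'\Sigma^{-1}\eta\le1\}$ for all $\theta\in\Theta$. By Assumption 2.4(i), in both structures $P(U\le x\mid\eta)\ge c\min\{x,1\}$ for $x\ge0$ and almost every $\eta\in B$. As $\ell$ is uniformly bounded on $B$,
$$\int_BE\min\{1,(\ell(y)+\nu\xi)^-\}\,dy\le Cd_N,\qquad\int_B\ell^+\le Cd^*. \tag{A.17}$$
Restricting the first expectation to $\xi\le0$ gives $\int_B\ell^-\le Cd_N$. Since $\ell$ is affine, it follows that $\sup_B|\ell|\le C_1d^*$ for a constant $C_1$.

If $\nu>d_N$, restrict the same expectation to $\xi\le-C_1-1$. On this event $(\ell+\nu\xi)^-\ge\nu$, so (A.17) gives $\nu\le Cd_N$. In either case, $\sup_B|\ell|\le Cd_N\le CN^{-3/2}$. Finally, $Ee=\beta_0-\mu\sigma_U$, so
$$\mu|\tilde\sigma_U-\sigma_U|\le|\ell(0)|+C\omega.$$
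This proves (A.15).

**Step 4: the estimator.** Fix a sequence of structures in $\mathcal M$ whose data distributions are $\mathsf W$-dense among those of $\mathcal M$. Let $P_n$ be the empirical distribution. Select the first structure whose distance to $P_n$ is within $1/n$ of the infimum. Let $\hat P$ be its data distribution and $\hat\sigma$ its inefficiency scale. Then
$$\mathsf W(\hat P,P)\le2\mathsf W(P_n,P)+1/n.$$
For laws on a fixed Euclidean space with uniformly bounded fourth moments, $E\,\mathsf W^2(P_n,P)\le Cn^{-c}$ for some $c\in(0,1)$ (Fournier and Guillin, 2015, Theorem 1). Hence $\mathsf W(\hat P,P)\le3n^{-c/4}$, except on an event of probability at most $Cn^{-c/2}$. Apply (A.15) off this event, and use the compactness of $\Theta$ on it. ∎
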